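# Horizon-Free Terminal Values for Finite MDPs With a Fixed Kernel and Time-Varying Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal value of a long task can be approximated without reading most of the task. Consider a Markov Decision Process (MDP) with $S$ states, a known transition kernel that does not change with time, and arbitrary rewards in $[0,1]$ that may change at each of $T$ stages. We give a randomized algorithm that reads at most $(2^S/\varepsilon)^{O(S)}$ stages, chosen before any reward is seen, and estimates the optimal value function with expected error at most $\varepsilon T$. The bounds on the stages read and on the dimensions of the linear programs solved do not depend on $T$. No mixing assumption, task distribution, or training phase is needed. The estimate yields a controller with expected loss at most $\varepsilon T$ whose number of operations per decision is bounded independently of $T$. Our bound is exponential in $S$. We prove that no method that chooses its stages in advance can be polynomial in $S$ and $1/\varepsilon$, and that a dependence on $T$ returns if the stages must also be chosen without seeing the kernel.

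## 1 Introduction

Dynamic Programming (DP) solves a finite-horizon MDP by sweeping backward through all $T$ stages. An agent that must act quickly may not have time for this sweep. It can plan over a short window instead, but it then needs a terminal value that accounts for the rest of the task.

Farahmand et al. (2016) proposed to learn this terminal value by regression from previously solved tasks. In their formal model, each task has a fixed transition kernel and time-dependent rewards, so the description of a task grows with $T$. In their hybrid vehicle experiment, a route of 115 stages is described by 230 numbers. The nonparametric rates that they quote say little in such a dimension, yet seven features were enough to obtain good policies. Their error propagation theorem takes the accuracy of the terminal value as given. It leaves open the question on which the approach rests: *does a long task have a short summary that determines its optimal value, and can that summary be found without a pass over the task?*

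Existing guarantees for time-varying tasks cover systems that forget their state quickly or can be steered quickly. Zhang, Nakahira, and Qu (2025) bound the loss of a finite lookahead under a uniform ergodicity condition, and show that the loss can be linear in $T$ without it. Song and Xu (2020) bound the loss of cutting the horizon into pieces by a diameter. Under such conditions one can estimate the value from a few random windows that are longer than the mixing time or diameter. These parameters can be as large as $T$, even with two states. This happens whenever a decision is irreversible or a resource has to last for the whole task.

We answer the question positively for every finite state space, every known fixed kernel, and every sequence of rewards in $[0,1]$. The optimal value function can be estimated within $\varepsilon T$ from a number of stages that depends only on $S$ and $\varepsilon$. The reason is that a kernel on $S$ states has at most $S-1$ relevant time scales, which can be computed without looking at the rewards. On any scale far from these and from $T$, one may replace an interval of the task by repeated copies of one random piece of it, and the optimal value barely changes.

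Section 2 describes the resulting algorithm, Sample-and-Hold DP, and a real-time controller built on it. Section 3 proves their guarantees, and Section 4 proves lower bounds. Our constants are exponential in $S$. The results settle the dependence on the horizon, but they do not give a practical method for large state spaces.

## 2 Sample-and-Hold Dynamic Programming Framework

Let $\mathcal X$ be a set of $S\ge2$ states and $\mathcal A$ a finite action set. Let $P$ be a transition kernel and let $r_t:\mathcal X\times\mathcal A\to[0,1]$, for $t=0,\dots,T-1$, be the rewards. To *read stage $t$* is to obtain the table $r_t$. We write $P_av(x)=\sum_yP(y|x,a)v(y)$, and $\|\cdot\|$ is the supremum norm. Policies may be randomized and history-dependent.

It is convenient to index time by all integers. Put $r_t=0$ outside $[0,T)$, put $V_t=0$ for $t\ge T$, and let
$$V_t(x)=\max_a\{r_t(x,a)+P_aV_{t+1}(x)\}\qquad(t<T).$$
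Then $0\le V_t\le T$. We estimate $V_0$. A terminal value at a later time is obtained by applying the method to the remaining stages.

Fix $\varepsilon\in(0,1)$ and set
$$\eta=\frac{\varepsilon}{110S^2},\quad m=S^2\operatorname{lcm}(1,\dots,S),\quad N=\frac{2S^3}{\eta},\quad D=5S2^S,\quad C=\frac{2DNS^4}{\eta^2}.$$
Let $k$ be the least power of two with $k\ge SC^2/\eta^2$, and let $\Lambda=8CDNS^3km/\eta$. Since $\operatorname{lcm}(1,\dots,S)=2^{O(S)}$, all of $m,N,D,C,k,\Lambda$ are at most $(2^S/\varepsilon)^{O(1)}$.

If $T\le m$, we use exact DP. Otherwise we normalize the problem in two steps. First we append stages with zero reward so that $T=m2^h$ for an integer $h$, which at most doubles $T$. Then we mix $P$ with the uniform distribution, with weight $\eta/T$, so that
$$P(y|x,a)\ge\frac{\eta}{ST}.\tag{1}$$
Trajectories under the two kernels can be coupled to agree with probability at least $1-\eta$, so the value of any policy changes by at most $\eta T$. In the definitions, algorithms, and lemmas below, $T$ and $P$ are the normalized objects.

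**Definition 1 (Reference Flow).** A *stationary flow* is a probability vector $\mu$ on $\mathcal X\times\mathcal A$ such that $\sum_a\mu(y,a)=\sum_{x,a}\mu(x,a)P(y|x,a)$ for all $y$. Its weight on the edge $(x,y)$ is $\sum_a\mu(x,a)P(y|x,a)$. For each of the $S^2$ edges, choose a stationary flow with the largest possible weight on that edge. Let $w(x,y)$ be the edge weights of the average of these flows, and put
$$\nu(x)=\sum_yw(x,y),\qquad Q(x,y)=w(x,y)/\nu(x).$$

By (1), $\nu$ is positive. Each row $Q(x,\cdot)$ is a mixture of the rows $P(\cdot|x,a)$, and $\nu Q=\nu$.

**Definition 2 (Time Scales).** Decompose the circulation $w$ into at most $S^2$ simple directed cycles, with loops allowed, of weights $\lambda_1\ge\lambda_2\ge\dots>0$. Let $G_i$ be the union of the first $i$ cycles. Each component of $G_i$ is strongly connected, so it has a period of at most $S$ and splits into cyclic classes. Let $\Pi_i$ be the partition of $\mathcal X$ into these classes, with uncovered states as singletons. Let $i_1<\dots<i_K$ be the indices with $\Pi_i\ne\Pi_{i-1}$. The *time scales* are $\tau_j=1/\lambda_{i_j}$.

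Two states share a class of $\Pi_i$ exactly when $G_i$ has walks of equal length from them to a common state. The partitions therefore get coarser as $i$ grows, and $K\le S-1$.

View the horizon as a binary tree whose nodes at level $\ell$ are the aligned intervals of length $m2^\ell$. A level $\ell\in\{1,\dots,h\}$ is *active* if
$$m2^\ell\in[\tau/\Lambda,\,2\Lambda\tau]\quad\text{for some }\tau\in\{\tau_1,\dots,\tau_K,T\}.$$
A maximal run $\ell_1+1,\dots,\ell_2$ of inactive levels defines a *gap* $(L,U)=(m2^{\ell_1},m2^{\ell_2})$. The root is active, so there are at most $K+1\le S$ gaps.

---

**Algorithm 1** Sample-and-Hold DP

1. Compute the reference flow, the time scales, and the gaps.
2. Starting from the root, define how each node is *played*.
   - At a leaf, read its $m$ stages and play them in order.
   - At an active level, play the left child and then the right child.
   - At the top of a gap $(L,U)$, pick one of the $n=U/L$ descendants of length $L$ uniformly at random, and play it $n$ times.

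   Different nodes pick independently, and each picks only once. Playing the root gives a reward sequence $\tilde r$ of length $T$.
3. Randomize every loop with $n>k$: after each repetition, toss a fresh coin with heads probability $k/n$, and leave the loop at the $k$-th head. The current stage and one counter per gap form a terminating Markov chain, the *clock*.
4. Solve the MDP whose state is a pair of a state of $\mathcal X$ and a state of the clock, and whose reward is that of the stage being played. **Return** its optimal value $\hat V:\mathcal X\to\mathbb R$ at the initial clock state.

---

An error of $\varepsilon T$ is too large to be paid at every step of a receding horizon controller. The following controller pays it once. It uses $\hat V$ to avoid losing value during a short initial phase, while exact DP runs in the background. Write $Bv=\max_aP_av$ for the Bellman operator with zero reward.

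---

**Algorithm 2** Real-Time Controller

1. If $T<2Cm/\eta^2$, use exact DP. Otherwise obtain $\hat V$ from Algorithm 1.
2. Define $p$ by $p/(1-p)=Cm/(\eta T)$, and solve the discounted equation $v=p\hat V+(1-p)B^mv$.
3. For the first $s=m\lfloor\eta^2T/(Cm)\rfloor$ decisions, repeat an $m$-step policy that attains $B^mv$. At each of these decisions, also perform $\lceil2C/\eta^2\rceil$ backups of the exact backward sweep.
4. From time $s$ on, act optimally using the completed sweep.

---

Several existing methods resemble parts of these algorithms. Singular perturbation methods aggregate an MDP when a separation of time scales is built into the model (Delebecque and Quadrat 1981; Phillips and Kokotovic 1981). Here the scales are extracted from an arbitrary kernel. Repeating a few representative periods is a common heuristic in energy system planning (Kotzur et al. 2018). Our clock is a discrete version of the Erlang randomization of Carr (1998). Planning further ahead while committed actions are executed is familiar from real-time search (Kiesel, Burns, and Ruml 2015).

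## 3 Theoretical Analysis

The theorems refer to the problem before normalization.

**Theorem 1.** *There is a universal constant $c$ such that the following holds with $q=(2^S/\varepsilon)^{cS}$. For every known, time-invariant kernel on $S$ states and every horizon $T$, Algorithm 1 reads at most $q$ stages, chosen independently of the rewards. For every reward sequence with values in $[0,1]$,*
$$\mathbb E\|\hat V-V_0\|\le\varepsilon T .$$
*The algorithm solves at most $S^2+1$ linear programs, each with at most $q|\mathcal A|$ variables and constraints.*

**Theorem 2.** *Under the same assumptions, Algorithm 2 earns at least $V_0(x)-\varepsilon T$ in expectation from every initial state $x$. Before its first decision it runs at most Algorithm 1 and one more linear program of the same size bound. Its remaining work is at most $2^{O(S)}\varepsilon^{-5}$ Bellman backups per decision.*

If arithmetic operations, rounding, binary logarithms, and random draws have unit cost, then the running time of Algorithm 1 and the time per decision of Algorithm 2 are bounded in terms of $S$, $|\mathcal A|$, and $\varepsilon$ alone. For $b$-bit rational inputs, the bit complexity of Algorithm 1 is polynomial in $q$, $|\mathcal A|$, $b$, and $\log T$. Algorithm 2 eventually reads every stage and stores the $T$ value tables, so its saving is in the time per decision.

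Theorem 1 also bounds the number of features that a learned terminal value needs.

**Corollary 1.** *For a fixed kernel on $S$ states and any distribution over reward sequences with values in $[0,1]$, there are a fixed set $J$ of at most $q$ stages and a function $f$ such that $\mathbb E\|f((r_t)_{t\in J})-V_0\|\le\varepsilon T$. If the kernel also varies between tasks and is an input of $f$, then $q(1+\log_2T)^{2S}$ stages suffice.*

Theorem 1 complements sparse sampling (Kearns, Mansour, and Ng 2002), whose cost is independent of the number of states and exponential in the horizon. Fast variants of value iteration still have a cost polynomial in the horizon (Sidford et al. 2018). Work on horizons written in binary concerns rewards that do not change with time (Tseng 1990; Balaji et al. 2019). So do the horizon-free learning bounds of Li, Wang, and Yang (2021) and Zhou et al. (2026), which count episodes of $T$ steps each.

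The closest results in spirit are the constant-query tests for regular languages (Alon et al. 2001; Fischer, Magniez, and de Rougemont 2010; Bathie, Fijalkow, and Mascle 2025). In a finite automaton, a state is either reachable within $S$ steps or not reachable at all. In an MDP, transition probabilities can be arbitrarily small, and a rare transition can carry a value of order $T$. We know of no earlier bound for arbitrary time-varying rewards that is independent of both the horizon and the transition probabilities.

The proof has four parts. We first show that, in a gap, every policy rarely changes class. We then approximate $V$ by functions that vary slowly in time and are nearly constant on classes. Next we rearrange pieces of these functions to compare the true and resampled tasks. Finally we bound the effect of the random clock.

### 3.1 The Reference Flow

The first lemma plays the role of a concentrability assumption, but holds for every normalized kernel. Dominating all policies by a single measure is in the spirit of coverability (Xie et al. 2023).

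**Lemma 1.** *Take any policy, any initial state, and any stopping time $\sigma$ with $\mathbb E\sigma\le T$, possibly using auxiliary randomness. In the first $\sigma$ steps, the expected number of transitions along an edge $e$ is at most $NTw(e)$, and the expected number of visits to a state $x$ is at most $NT\nu(x)$.*

*Proof.* After $\sigma$, continue with arbitrary actions until the process is at its initial state. By (1), the expected total length is at most $T+ST/\eta\le2ST/\eta$. The path is closed, so its expected state-action counts satisfy the balance equations of Definition 1. They are therefore a stationary flow multiplied by at most $2ST/\eta$. Every stationary flow has weight at most $S^2w(e)$ on $e$. This proves the first claim, and summing over the edges that leave $x$ proves the second. ∎

Let $\mathcal X_0=\{x:\nu(x)<\eta/(NS)\}$. In the setting of Lemma 1, the expected time spent in $\mathcal X_0$ is at most $\eta T$.

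**Lemma 2.** *For every gap $(L,U)$ we have $T>\Lambda U$, and there is a partition of $\mathcal X$ into classes with the following properties.*

*(a) Any two states in one class have walks of equal length, at most $S^2$, to a common state, using only edges with $w\ge\Lambda/L$.*

*(b) Cut the horizon into blocks of length $L$. Call a block a crossing if the states at its start and at its end lie in different classes. Under any policy, the expected number of crossings is at most $NS^3T/(\Lambda U)$.*

*Proof.* For $\tau\in\{\tau_1,\dots,\tau_K,T\}$, the interval $[\tau/\Lambda,2\Lambda\tau]$ contains none of $2L,4L,\dots,U$. Its endpoints have ratio at least two, so either $\tau<L/\Lambda$ or $\tau>\Lambda U$. For $\tau=T$ the second case holds.

Let $j$ be the number of time scales below $L/\Lambda$, and use the partition $\Pi_{i_j}$, where $i_0=0$. Every edge of $G_{i_j}$ has weight at least $\Lambda/L$. A shortest pair of equal-length walks to a common state never repeats a pair of states, which gives (a).

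Let $G=G_{i_{j+1}-1}$, or the union of all cycles if $j=K$. This graph defines the same partition. All its periods divide $L$, so a walk of length $L$ in $G$ ends in the class where it began. Every crossing thus uses an edge outside $G$. These edges get their weight from at most $S^2$ cycles, each of length at most $S$ and weight at most $1/(\Lambda U)$. Lemma 1 gives (b). ∎

For a given gap, let $\operatorname{osc}(u)$ be the largest value of $|u(x)-u(y)|$ over pairs of states in the same class.

### 3.2 Regularity of Value Functions

The next proof uses the concave curve of Lovász and Simonovits (1990). Related potentials appear in the analysis of consensus dynamics (Hendrickx and Tsitsiklis 2013).

**Lemma 3.** *If $u_t\ge Qu_{t+1}$ for $a\le t<b$, then*
$$\sum_{t=a}^{b-1}\sum_{x,y}w(x,y)\,|u_t(x)-u_{t+1}(y)|\le D\,\|u_a-u_b\|.$$

*Proof.* Write $\nu[f]=\sum_x\nu(x)f(x)$. For $Y\subseteq\mathcal X$, define
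$$\Phi_Y(u)=\min_{\xi\in\mathbb R}\{\nu(Y)\,\xi+\nu[(u-\xi)_+]\},\qquad\Phi=\sum_Y\Phi_Y .$$
Each $\Phi_Y$ satisfies $|\Phi_Y(u)-\Phi_Y(u')|\le\nu[|u-u'|]$.

Fix $t$, and put $u=u_{t+1}$ and $z=Qu$. Since $\nu Q=\nu$, for every $\xi$ we have
$$\nu[(u-\xi)_+]-\nu[(z-\xi)_+]=\sum_x\nu(x)\big\{Q(u-\xi)_+(x)-(z(x)-\xi)_+\big\}.\tag{2}$$
Every term on the right is nonnegative by Jensen's inequality. Hence $\Phi_Y(z)\le\Phi_Y(u)$ for all $Y$.

Now fix $x$, and take $\xi=z(x)$ and $Y=\{u>\xi\}$. The convex function in the definition of $\Phi_Y(u)$ has right derivative zero at this $\xi$, so $\xi$ is a minimizer. Keeping only the term of $x$ in (2), we get
$$\Phi(u)-\Phi(z)\ge\Phi_Y(u)-\Phi_Y(z)\ge\nu(x)\,Q(u-\xi)_+(x)=\tfrac12\sum_yw(x,y)|u(y)-z(x)| .$$
The equality holds because $z(x)$ is the mean of $u$ under $Q(x,\cdot)$.

Put $g_t=\nu[u_t-z]=\nu[u_t-u_{t+1}]$. As $u_t\ge z$, we have $\Phi(z)\ge\Phi(u_t)-2^Sg_t$. Summing over $x$ and using the triangle inequality gives
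$$\sum_{x,y}w(x,y)|u_t(x)-u_{t+1}(y)|\le2S\big(\Phi(u_{t+1})-\Phi(u_t)\big)+(2S2^S+1)g_t .$$
The sum of the right side over $t$ telescopes and is at most $(4S2^S+1)\|u_a-u_b\|$. ∎

For $V$ itself, Lemma 3 gives control only on average over time, and very little at rarely visited states. We need control at every state and time. To get it we use inf- and sup-convolutions (Lasry and Lions 1986), in the manner of Lipschitz truncation (Acerbi and Fusco 1984):
$$\underline V_t(x)=\min_{s\in m\mathbb Z}\{V_{t+s}(x)+C|s|\},\qquad\overline V_t(x)=\max_{s\in m\mathbb Z}\{V_{t+s}(x)-C|s|\}.$$

**Lemma 4.** *For every reward sequence there is a set $\mathcal E$ of at most $\eta T$ times such that the following hold, where $b_t(x)=\mathbf 1\{x\in\mathcal X_0\}+\mathbf 1\{t\in\mathcal E\}$.*

*(a) $0\le\underline V\le V\le\overline V\le T$. Both $\underline V_t$ and $\overline V_t$ vanish for $t\ge T$, and both change by at most $C|s|$ under a time shift $s\in m\mathbb Z$.*

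*(b) $\underline V_t\ge r_t(\cdot,a)-b_t+P_a\underline V_{t+1}$ for every action $a$.*

*(c) $\overline V_t\le b_t+\max_a\{r_t(\cdot,a)+P_a\overline V_{t+1}\}$.*

*(d) For every gap $(L,U)$ and every $t$, $\operatorname{osc}(\underline V_t)\le\eta L$.*

*(e) $\|V_s-V_0\|\le Cs+2\eta T$ for every nonnegative $s\in m\mathbb Z$.*

*Proof.* Part (a) follows from the definitions, using $V_t\le(T-t)_+$ and $C\ge1$.

Call $t$ *bad for $x$* if $|V_{t+s}(x)-V_t(x)|>C|s|$ for some $s\in m\mathbb Z$. Let $\mathcal E$ be the set of times that are bad for some $x\notin\mathcal X_0$.

Fix $x\notin\mathcal X_0$. It lies on a cycle of Definition 2 with weight at least $\nu(x)/S^2\ge\eta/(NS^3)$. Following this cycle for $m$ steps returns to $x$. Since rewards are nonnegative, $V_t\ge QV_{t+1}$ for all $t$. Lemma 3 on arbitrarily long intervals, applied to each of the $m$ steps, gives
$$\sum_{t\in\mathbb Z}\delta_t\le\frac{mDNS^3T}{\eta},\qquad\text{where }\delta_t=|V_t(x)-V_{t+m}(x)| .$$

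Suppose $t$ is bad for $x$ with $s>0$. The interval $[t,t+s)$ contains $s/m$ times congruent to $t$ modulo $m$, and their $\delta$'s sum to more than $Cs$. Any finite set of such bad times in one residue class can be covered by disjoint intervals of this kind, by always starting at the least uncovered time. So there are at most $\sum_t\delta_t/(Cm)$ such times over all residue classes. The case $s<0$ is symmetric. Summing over $x$ gives $|\mathcal E|\le2DNS^4T/(\eta C)=\eta T$.

If $b_t(x)=0$, then $\underline V_t(x)=V_t(x)=\overline V_t(x)$, and (b) and (c) follow from the Bellman equation and (a). For an arbitrary pair $(x,t)$, let $s$ attain the minimum in $\underline V_t(x)$. Because the kernel does not depend on time,
$$\underline V_t(x)\ge P_aV_{t+s+1}(x)+C|s|\ge P_a\underline V_{t+1}(x)\quad\text{for all }a.\tag{3}$$
In the same way, $\overline V_t\le1+\max_aP_a\overline V_{t+1}$. These two inequalities give (b) and (c) when $b_t(x)\ge1$.

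By (3), Lemma 3 applies to $\underline V$ on $[t,t+m]$, with right side at most $DCm$. Start the two walks of Lemma 2(a) at time $t$. Their length is at most $m$, so $\underline V$ changes by at most $DCmL/\Lambda$ along each. They end at the same state at the same time. Hence $\operatorname{osc}(\underline V_t)\le2DCmL/\Lambda\le\eta L$, which is (d).

Finally, sum (b) along an optimal policy. The terms $b_t$ contribute at most $2\eta T$ in expectation, so $\underline V_t\le V_t\le\underline V_t+2\eta T$ for $t\ge0$. Together with (a), this gives (e). ∎

### 3.3 Resampling a Gap

Fix a gap $(L,U)$ and put $\kappa=2CkU$. A triple $(\alpha,\omega,\beta)$ *certifies* a block of rewards $\rho_0,\dots,\rho_{L-1}$ if there are functions $F_0=\alpha,F_1,\dots,F_L=\omega$ and numbers $\beta^{(u)}$ with sum $\beta$ such that
$$F_u\ge\rho_u(\cdot,a)-\mathbf 1_{\mathcal X_0}-\beta^{(u)}+P_aF_{u+1}\qquad\text{for all }u<L\text{ and all }a.$$
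An average of certificates for the same block is again a certificate. The next lemma joins certificates whose endpoints do not match.

**Lemma 5.** *Cut a reward sequence into blocks of length $L$, and let $(\alpha_j,\omega_j,\beta_j)$ certify block $j$. Divide the blocks into consecutive groups $g=0,1,\dots$. Attach functions $y_g$ and $y_{g+1}$ to the start and the end of group $g$, with the function at time $T$ equal to zero. Suppose that all $\alpha_j$, $\omega_j$, and $y_g$ have oscillation at most $\eta L$, and that for each group*
$$\sum_{j\in g}\|\alpha_j-\omega_j\|\le\kappa,\qquad\max_{j\in g}\|\omega_j-y_{g+1}\|\le\kappa .$$
*Put $R_g=\sum_{j\in g}(\alpha_j-\omega_j)-(y_g-y_{g+1})$. Then the optimal value of the sequence at time zero is at most*
$$y_0+\sum_j\beta_j+\sum_g\|R_g\|+6\eta T .$$

*Proof.* Fix a policy and an initial state, and let $Y_j$ be the state at the start of block $j$. The certificates and the bound on visits to $\mathcal X_0$ show that the expected reward is at most
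$$\mathbb E\sum_j\big[\alpha_j(Y_j)-\omega_j(Y_{j+1})\big]+\sum_j\beta_j+\eta T .$$

Consider a group $g$ with blocks $a,\dots,b-1$. Put $\Delta_j=\alpha_j-\omega_j$ and $f_j=\omega_j-y_{g+1}$. Both have oscillation at most $2\eta L$. On every trajectory,
$$\begin{aligned}\sum_{j\in g}[\alpha_j(Y_j)-\omega_j(Y_{j+1})]={}&y_g(Y_a)-y_{g+1}(Y_b)+R_g(Y_a)\\&+\sum_{j\in g}[\Delta_j(Y_j)-\Delta_j(Y_a)]+\sum_{j\in g}[f_j(Y_j)-f_j(Y_{j+1})].\end{aligned}$$
The first sum on the second line is at most $2\eta L(b-a)$ if the group has no crossing, and at most $2\kappa$ otherwise. Each term of the second sum is at most $2\kappa$ for a crossing, and at most $2\eta L$ otherwise.

Add over the groups. The $y$ terms telescope to $y_0(Y_0)$. By Lemma 2(b), the second lines contribute at most
$$4\eta T+4\kappa\frac{NS^3T}{\Lambda U}\le5\eta T$$
in expectation. ∎

Call the aligned intervals of length $U$ *superblocks*. To *resample the gap* is to pick, independently in each superblock, one of its $n=U/L$ blocks uniformly at random, and to fill the superblock with $n$ copies of it.

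**Lemma 6.** *Let $r'$ be obtained from any reward sequence $r$ by resampling one gap, and let $V'$ be its optimal value function. Then $\mathbb E\|V'_0-V_0\|\le23S\eta T$.*

*Proof.* We prove two one-sided bounds.

*Resampling adds little value.* Each block of $r'$ is a copy of a block $[t,t+L)$ of $r$. By Lemma 4(b), it is certified by
$$\big(\underline V_t,\ \underline V_{t+L},\ |\mathcal E\cap[t,t+L)|\big).$$
Use groups of $k$ superblocks. This is possible because $k$ and $T/U$ are powers of two and $k\le\Lambda<T/U$. Let $y_g=\underline V_{gkU}$. The hypotheses of Lemma 5 follow from Lemma 4(a) and (d).

Each block of $r$ is used once in expectation, so $\mathbb E\sum_j\beta_j\le\eta T$. A superblock that picks $[t,t+L)$ contributes $n(\underline V_t-\underline V_{t+L})$ to $\sum_j(\alpha_j-\omega_j)$. This vector has norm at most $CU$, and its mean is the decrease of $\underline V$ across the superblock. Thus $R_g$ is a sum of $k$ independent centered vectors, and
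$$\mathbb E\|R_g\|\le\Big(\sum_x\mathbb ER_g(x)^2\Big)^{1/2}\le CU\sqrt{Sk}\le\eta kU .$$
There are $T/(kU)$ groups and $y_0\le V_0$. Applying Lemma 5 to each outcome of the picks gives, for every $x$,
$$\mathbb E\big(V'_0(x)-V_0(x)\big)_+\le8\eta T.\tag{4}$$

*Resampling removes little value.* Now we must certify every block of $r$, although a single outcome $r'$ contains few of them. We average over the outcomes. Let $\underline V'$ and $\mathcal E'$ be the random objects that Lemma 4 associates with $r'$. Consider a superblock $I=[t,t+U)$ and a block $j$ in it. Let $\mathbb E_j$ denote expectation conditional on $I$ picking $j$. Define
$$F_u=\frac1n\sum_{i=0}^{n-1}\mathbb E_j\underline V'_{t+iL+u},\qquad\alpha_j=F_0,\quad\omega_j=F_L,\quad\beta_j=\frac1n\mathbb E_j|\mathcal E'\cap I| .$$
Under the conditioning, all $n$ blocks of $r'$ in $I$ equal block $j$ of $r$. So $(\alpha_j,\omega_j,\beta_j)$ is an average of certificates for that block. Summing over all blocks gives $\sum_j\beta_j\le\mathbb E|\mathcal E'|\le\eta T$.

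Take the superblocks as groups, with $y_g=\mathbb E\underline V'_{gU}$. The sum over $i$ telescopes, so
$$\alpha_j-\omega_j=\tfrac1n\mathbb E_j[\underline V'_t-\underline V'_{t+U}].$$
Summing over the $n$ blocks of $I$ shows that $R_g=0$ and that $\sum_{j\in g}\|\alpha_j-\omega_j\|\le CU$.

Changing the pick of $I$ changes at most $U$ stages. It therefore changes $V'$, and hence $\underline V'$, by at most $U$ at every time. The picks are independent, so
$$\|\omega_j-y_{g+1}\|\le\|\omega_j-\mathbb E_j\underline V'_{t+U}\|+\|\mathbb E_j\underline V'_{t+U}-\mathbb E\underline V'_{t+U}\|\le CU+U\le\kappa .$$
Averaging preserves the oscillation bounds. Lemma 5, now applied to $r$, gives
$$V_0\le\mathbb EV'_0+7\eta T.\tag{5}$$

Since $|z|=2z_+-z$, inequalities (4) and (5) give $\mathbb E|V'_0(x)-V_0(x)|\le23\eta T$. Summing over $x$ completes the proof. ∎

### 3.4 The Clock

**Lemma 7.** *Fix the picks in Algorithm 1, and let $\tilde V$ be the optimal value function of $\tilde r$. Then $0\le\hat V\le T$ and $\|\hat V-\tilde V_0\|\le(S+3)\eta T$.*

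*Proof.* A randomized loop makes a negative binomial number $R$ of repetitions, with mean $n$ and variance at most $n^2/k$. Apply Wald's identity from the root downward. The loops of a gap $(L,U)$ are executed $T/U$ times in expectation, and the clock runs for $T$ steps in expectation. In particular, $0\le\hat V\le T$.

Assign to step $i$ of the clock a position $\theta_i$ in $\tilde r$, by identifying the $j$-th repetition of each loop with copy number $\min(j,n)$. The position starts at $0$ and ends at $T$, and step $i$ has reward table $\tilde r_{\theta_i}$. The position advances by one per step, apart from two kinds of jumps. It moves back by $L$ before each repetition beyond the $n$-th, and forward by $(n-R)L$ when a loop ends with $R<n$.

All jumps are multiples of $m$. One execution of a loop causes jumps of total length $|R-n|L$, whose mean is at most $U/\sqrt k$. The total length $\Xi$ of all jumps therefore satisfies
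$$\mathbb E\,\Xi\le ST/\sqrt k\le S\eta T/C .$$

Apply Lemma 4 to $\tilde r$. At most $\Xi$ steps are played at a position that was played before. With Lemma 1, this shows that under every policy
$$\mathbb E\sum_ib_{\theta_i}(X_i)\le\eta T+|\mathcal E|+\mathbb E\,\Xi\le3\eta T .$$

Sum Lemma 4(b) along the trajectory, using time index $\theta_i$ at step $i$. Optional stopping applies because the functions are bounded and the duration has finite mean. The sum telescopes except at the jumps, which cost at most $C\Xi$ by Lemma 4(a). Hence every policy earns at most $\tilde V_0+(S+3)\eta T$.

Conversely, $\theta_i$ is determined by the history of the clock. So there is a policy that always takes a maximizing action in Lemma 4(c) at time index $\theta_i$. The same summation shows that it earns at least $\tilde V_0-(S+3)\eta T$. ∎

### 3.5 Proofs of the Main Results

*Proof of Theorem 1.* There are at most $(K+1)\log_2(4\Lambda^2)$ active levels, and only these levels branch. So at most $m(4\Lambda^2)^{K+1}$ stages are read, and the clock has at most $k^{K+1}$ states per stage read. The MDP in Step 4 terminates under every policy, so it is solved by one linear program. Definition 1 needs $S^2$ more. Since $K+1\le S$, the size bounds follow.

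The sequence $\tilde r$ has the same law as the result of resampling the gaps one at a time, from the finest to the coarsest. Apply Lemma 6 to each of the at most $S$ gaps, conditionally on the earlier picks, and then apply Lemma 7. In the normalized problem this gives
$$\mathbb E\|\hat V-V_0\|\le(23S^2+S+3)\eta T\le25S^2\eta T.\tag{6}$$
Restoring the kernel adds $\eta T$, and padding at most doubled the horizon. The error is thus at most $\varepsilon$ times the original horizon. ∎

*Proof of Theorem 2.* We may assume $T\ge2Cm/\eta^2$. Then $s\ge\eta^2T/(2C)$, so the background sweep is complete by time $s$. The equation for $v$ is that of a terminating MDP on $\mathcal X\times\{0,\dots,m-1\}$, which is one linear program.

Let $\sigma$ be $m$ times the number of failures before the first success in independent trials with success probability $p$. Take $\sigma$ independent of the controlled process. Then $\mathbb E\sigma=\eta T/C$, and $v(x)$ is the largest value of $\mathbb E\hat V(X_\sigma)$ over policies started at $x$.

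Every policy has $\mathbb EV_\sigma(X_\sigma)\le V_0(x)$. An optimal policy for the task has $\mathbb EV_\sigma(X_\sigma)\ge V_0(x)-\mathbb E\sigma$. Lemma 4(e) gives $\mathbb E\|V_\sigma-V_0\|\le3\eta T$. Together these imply
$$\|v-V_0\|\le\|\hat V-V_0\|+4\eta T.\tag{7}$$

Both $v$ and $\hat V$ lie in $[0,T]$, so
$$B^mv-v=\frac p{1-p}(v-\hat V)\ge-\frac{Cm}\eta .$$
Conditionally on $\hat V$, the initial phase therefore ends with $\mathbb Ev(X_s)\ge v(x)-\eta T$. Also, $\|V_s-V_0\|\le3\eta T$ by Lemma 4(e). The controller is optimal from time $s$ on, so it earns at least
$$\mathbb EV_s(X_s)\ge V_0(x)-2\|v-V_0\|-4\eta T .$$
By (6) and (7), its expected loss in the normalized problem is at most $(50S^2+12)\eta T$. Restoring the kernel adds $2\eta T$. After accounting for the padding, the loss per original stage is at most $(100S^2+28)\eta\le\varepsilon$. ∎

*Proof of Corollary 1.* Average Theorem 1 over the tasks, and fix an outcome of the picks that is no worse than the mean. If the kernel varies, its active levels form at most $S$ intervals in $\{1,\dots,h\}$, so at most $(1+\log_2T)^{2S}$ patterns occur. Draw picks for each pattern, take the union of the stages read, and again fix a good outcome. ∎

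## 4 Lower Bounds

Theorem 1 fails if each stage has its own kernel. Take two states with rewards $1$ and $0$, and start in the first. Let every stage leave the state unchanged, except that at most one stage in the first half may move it to the second state. The value is either $T$ or at most $T/2$. Deciding which is an unstructured search, and takes $\Omega(T)$ reads even for an adaptive randomized algorithm.

For a fixed kernel, we show two limits on methods that choose their stages in advance, as Algorithm 1 does. The construction hides a scale at each level of a recursion, an idea related to the non-adaptive lower bounds for increasing subsequences of Newman and Varma (2021).

**Theorem 3.** *Let $d\ge1$ and $M\ge2$ be integers, let $\varepsilon=4^{-d-2}$, and let $T=2^{3Md(4d+2)}$. Consider an estimator that reads a random set of at most $q$ stages, drawn independently of the rewards, and has expected error at most $\varepsilon T$ on every reward sequence.*

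*(a) There is a kernel with $dM+1$ states for which this requires $q\ge M^d/2$.*

*(b) If the set is also independent of the kernel, and the guarantee holds for all kernels with $d+1$ states and $d+1$ actions, then $q\ge M^d/2$.*

With $M=4^d$, part (a) gives $q\ge S^{\Omega(\log S)}$ at an accuracy $\varepsilon\ge1/(16S)$. This excludes any bound polynomial in $S$ and $1/\varepsilon$. Part (b) gives $q\ge\frac12(\log_2T/(18S^2))^{S-1}$ at $\varepsilon=4^{-S-1}$, for infinitely many $T$. So the exponent of $\log T$ in Corollary 1 has the right order, and a horizon-free choice of stages made in advance must depend on the kernel.

*Proof.* Put $\Gamma=2^{4d+2}$ and $\ell_i=\Gamma^{3Mi}$, so that $T=\ell_d$. An *$i$-block* is an aligned interval of length $\ell_i$. For $1\le i\le d$ and $0\le j<M$, let $F_{i,j}=\Gamma^{3j+1}\ell_{i-1}$. For each $i$, the $M$ windows $[F_{i,j},\Gamma^2F_{i,j}]$ are disjoint and lie in $(\ell_{i-1},\ell_i]$. Draw $j_1,\dots,j_d$ independently and uniformly, and write $F_i=F_{i,j_i}$.

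Define $v_0^0=0$, $v_0^1=1$, and
$$v_i^0=\tfrac12(v_{i-1}^0+v_{i-1}^1),\qquad v_i^1=\tfrac12(v_i^0+v_{i-1}^1).$$
Then $v_i^1-v_i^0=4^{-i}$.

*The tasks.* Give the whole horizon a uniformly random bit, and assign bits to smaller blocks recursively. Cut an $i$-block into intervals of length $F_i$ if its bit is $0$, and of length $\Gamma^2F_i$ if its bit is $1$. In each interval, independently choose one half at random. The $(i-1)$-blocks in that half get bit $1$, and those in the other half get bit $0$.

There is a home state $o$, whose reward at stage $t$ is the bit of the $0$-block $\{t\}$. From $o$ the agent may stay or move to any state $y_{i,j}$. From $y_{i,j}$ it returns to $o$ with probability $1/(\Gamma F_{i,j})$ per step, whatever it does. The state $y_i=y_{i,j_i}$ has reward $v_i^0$, and the other $y_{i,j}$ have reward zero. This kernel does not depend on the $j_i$, and we use it for (a). Entering a state of reward zero is no better than waiting at $o$. For (b) we delete those states, which does not change $V_0(o)$.

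*The values.* Let $\mathcal M_i$ be the MDP restricted to $o,y_1,\dots,y_i$. We claim that on any interval made of whole $i$-blocks, and from any initial state, its optimal reward per stage is within $4i/\Gamma$ of the average of $v_i^b$ over the bits $b$ of those blocks. This is exact for $i=0$. Assume it for $i-1$, and let the interval have length $n$.

For the upper bound, cut the interval into periods of length $F_i$. Let $z$ be the average of $v_{i-1}^b$ over a period. In an $i$-block with bit $0$, every period has $z=v_i^0$. In one with bit $1$, half the periods have $z=v_{i-1}^0$ and half have $z=v_{i-1}^1$. So $\max(z,v_i^0)$ averages to $v_i^b$ over an $i$-block with bit $b$.

Until it enters $y_i$, a policy acts as a policy of $\mathcal M_{i-1}$. Its expected reward in a period is therefore at most
$$F_i\Big(\max(z,v_i^0)+\frac{4(i-1)}\Gamma+\Pr[\text{it enters or leaves }y_i\text{ in the period}]\Big).$$
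The expected number of entries and exits is at most $1+2n/(\Gamma F_i)$. Since $n\ge\Gamma^2F_i$, the last terms add up to at most $3n/\Gamma$.

For the lower bound, cut the interval into segments of length $\Gamma^2F_i/2$. Use the following policy.

- In a segment whose $(i-1)$-blocks all have bit $1$, wait without entering $y_i$ until the first $(i-1)$-block boundary at which the state is not $y_i$. Then play optimally in $\mathcal M_{i-1}$. The expected wait is at most $\Gamma F_i+\ell_{i-1}$.
- In any other segment, always move from $o$ to $y_i$. The expected time outside $y_i$ is at most $\ell_{i-1}+1+\Gamma/2$.

Both losses are at most $2\Gamma F_i$, which is a fraction $4/\Gamma$ of a segment. This proves the claim.

Since $4d/\Gamma\le4^{-d}/4$, comparing the estimate with $(v_d^0+v_d^1)T/2$ recovers the top bit whenever the error is below $4\varepsilon T$. By Markov's inequality, this happens with probability at least $3/4$.

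*What the sample reveals.* Fix the set $J$ of stages read, and reveal all the $j_i$ to the estimator. Call a $0$-block *informative* if its stage is in $J$. Call an $i$-block informative if it contains two informative $(i-1)$-blocks whose smallest common dyadic interval has length in $[F_i,\Gamma^2F_i]$.

We show by induction that the observations in an uninformative block have a law that does not depend on its bit. This is clear for $0$-blocks. In an uninformative $i$-block, any two informative $(i-1)$-blocks lie either in the same dyadic interval of length $F_i/2$ or in different dyadic intervals of length $\Gamma^2F_i$. They thus form clusters, and the clusters receive independent uniform bits under both rules. Given their bits, the $(i-1)$-blocks are generated independently, and the bits of the uninformative ones do not affect the observations. This completes the induction.

Let $I_i$ count the informative $i$-blocks. The pairs of informative $(i-1)$-blocks have at most $I_{i-1}$ distinct smallest common dyadic intervals, and these do not depend on $j_i$. Each has its length in the chosen window with probability at most $1/M$. Hence $\mathbb EI_i\le\mathbb EI_{i-1}/M$.

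The whole horizon is therefore informative with probability at most $q/M^d$, and the top bit is recovered with probability at most $\frac12+q/(2M^d)$. This must be at least $3/4$, so $q\ge M^d/2$. ∎

A wide gap remains between the quasi-polynomial lower bound of Theorem 3(a) and the exponential upper bound of Theorem 1. We also do not know whether an algorithm that chooses its stages adaptively can be polynomial in $S$ and $1/\varepsilon$.

## References

Acerbi, E., and Fusco, N. 1984. Semicontinuity problems in the calculus of variations. *Archive for Rational Mechanics and Analysis* 86.

Alon, N.; Krivelevich, M.; Newman, I.; and Szegedy, M. 2001. Regular languages are testable with a constant number of queries. *SIAM Journal on Computing* 30(6).

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. In *ICALP*.

Bathie, G.; Fijalkow, N.; and Mascle, C. 2025. The trichotomy of regular property testing. In *ICALP*.

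Carr, P. 1998. Randomization and the American put. *Review of Financial Studies* 11(3).

Delebecque, F., and Quadrat, J.-P. 1981. Optimal control of Markov chains admitting strong and weak interactions. *Automatica* 17.

Farahmand, A.-m.; Nikovski, D. N.; Igarashi, Y.; and Konaka, H. 2016. Truncated approximate dynamic programming with task-dependent terminal value. In *AAAI*.

Fischer, E.; Magniez, F.; and de Rougemont, M. 2010. Approximate satisfiability and equivalence. *SIAM Journal on Computing* 39(6).

Hendrickx, J. M., and Tsitsiklis, J. N. 2013. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control* 58(1).

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kiesel, S.; Burns, E.; and Ruml, W. 2015. Achieving goals quickly using real-time search: Experimental results in video games. *Journal of Artificial Intelligence Research* 54.

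Kotzur, L.; Markewitz, P.; Robinius, M.; and Stolten, D. 2018. Time series aggregation for energy system design: Modeling seasonal storage. *Applied Energy* 213.

Lasry, J.-M., and Lions, P.-L. 1986. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55.

Li, Y.; Wang, R.; and Yang, L. F. 2021. Settling the horizon-dependence of sample complexity in reinforcement learning. In *FOCS*.

Lovász, L., and Simonovits, M. 1990. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*.

Newman, I., and Varma, N. 2021. New sublinear algorithms and lower bounds for LIS estimation. In *ICALP*.

Phillips, R. G., and Kokotovic, P. V. 1981. A singular perturbation approach to modeling and control of Markov chains. *IEEE Transactions on Automatic Control* 26.

Sidford, A.; Wang, M.; Wu, X.; and Ye, Y. 2018. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*.

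Song, R., and Xu, K. 2020. Temporal concatenation for Markov decision processes. arXiv:2004.11555.

Tseng, P. 1990. Solving H-horizon, stationary Markov decision problems in time proportional to log(H). *Operations Research Letters* 9(5).

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *ICLR*.

Zhang, Z.; Nakahira, Y.; and Qu, G. 2025. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *Transactions on Machine Learning Research*.

Zhou, R.; Zhang, Z.; Fazel, M.; and Du, S. S. 2026. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
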